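# ON THE EXACT GRADIENT BUDGET AND AN OPTIMAL RELAY ALGORITHM FOR FEDERATED LEARNING UNDER STATISTICAL HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many exact gradients each client must compute in federated learning (FL) with $M$ strongly convex and smooth local risks. A recent lower bound shows that cooperation does not help when the clients compute in lockstep. We keep the per-client budget and let the algorithm choose when to spend it. If the risks share a minimizer, we prove an exact product law for deterministic algorithms: the minimax contraction of the squared error equals the product of the single-client minimax contractions. Under heterogeneity level $\Delta$, we determine the budget needed for any target weighted excess risk, with the exact leading constant and an additive error $O(\sqrt\kappa)$, where $\kappa$ is the condition number. The work of reaching level $\Delta$ is divided by $M$, and the work below that level cannot be shared. Budgets smaller than $\sqrt\kappa$ decrease only as $M^{-1/2}$, even for randomized algorithms and quadratic risks. The matching algorithms send fewer than $2M$ vectors.

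## 1 INTRODUCTION

In personalized FL, client $k\in[M]$ has a risk $F_k$ and ends training with a model $w^k$. Performance is measured by the weighted excess risk (Chen et al., 2023)

$$\mathcal E=\frac1M\sum_{k=1}^M\big(F_k(w^k)-\min F_k\big).$$

The heterogeneity level $\Delta$ is the smallest value of $\mathcal E$ that a single common model attains (Li et al., 2020). We write $\Gamma$ for the mean squared distance from the initial model to the local minimizers.

For $\mu$-strongly convex, $\beta$-smooth risks with exact gradients, Anonymous (2026, Theorem 1) proves the lower bound $\frac\mu2\Gamma\exp(-4T/(\sqrt\kappa-1))$, where $\kappa=\beta/\mu$. Pure local training (PLT) matches it up to a constant in the exponent. That paper concludes that exact gradients remove the need for FL.

Its proof counts $T$ iterations in which all clients query simultaneously. This is the right count for elapsed time. When the scarce resource is each device's computation, $T$ is instead a budget, and a client may wait for others before spending it. We therefore ask:

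*What are $M$ budgets of $T$ gradients worth, when each can be spent only on its owner's risk?*

Identical clients can simulate one machine with $MT$ gradients. However, even $\Delta=0$ says only that the minimizers agree, so momentum built on one risk need not be useful on another.

### 1.1 MAIN RESULTS

Let $\theta=(1-\kappa^{-1/2})^2$ and $\lambda=\ln(1/\theta)\ge2/\sqrt\kappa$. For a target $0<\epsilon\le\mu\Gamma$, let $\eta$ be $\Delta$ clipped to the interval $[\epsilon,\mu\Gamma]$.

**(i) An exact product law.** Let $\rho_T$ be the minimax factor by which $T$ gradients of one function reduce the squared distance to its minimizer (Drori & Taylor, 2022; Taylor & Drori, 2023). For clients with a common minimizer and budgets $T_1,\dots,T_M$, the deterministic minimax squared error is exactly

$$\Gamma\prod_{k=1}^M\rho_{T_k}.$$

It is attained by visiting each client once and discarding all momentum at each handover. No adaptive interleaving improves the worst case.

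**(ii) The optimal budget under heterogeneity.** The smallest per-client budget with which a deterministic algorithm guarantees $\mathcal E\le\epsilon$ is

$$T^*(\epsilon)=\frac{\mathcal L}{\lambda}+O(\sqrt\kappa),\qquad \mathcal L=\frac1M\ln\frac{\mu\Gamma}{\eta}+\ln\frac\eta\epsilon. \tag{1}$$

For large budgets, $\kappa\ge2$ and $0<\Delta\le\mu\Gamma$, FL thus improves on the risk of PLT by a factor of order $(\mu\Gamma/\Delta)^{1-1/M}$.

**(iii) A square-root law for small budgets.** If $\kappa\ge2$, $\epsilon\ge4\Delta$ and $1\le\ln(\mu\Gamma/\epsilon)\le M$, then

$$T^*(\epsilon)=\Theta\Big(\Big\lceil\sqrt{\kappa\ln(\mu\Gamma/\epsilon)/M}\Big\rceil\Big).$$

Here the lower bound also holds for randomized algorithms on quadratics.

| Method or bound | Gradients per client for $\mathcal E\le\epsilon$ |
|---|---|
| PLT with an optimal method | $\frac1\lambda\ln\frac{\mu\Gamma}\epsilon+O(\sqrt\kappa)$ |
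| Accelerated variance reduction (Allen-Zhu, 2017), then local training | $O\big((1+\sqrt{\kappa/M})\ln\frac{e\beta\Gamma}\eta+\sqrt\kappa\ln\frac{e\eta}\epsilon\big)$ on average |
| This work, lower and upper bound | $\frac1\lambda\big(\frac1M\ln\frac{\mu\Gamma}\eta+\ln\frac\eta\epsilon\big)+O(\sqrt\kappa)$ |

Table 1: Per-client budgets with exact gradients.

### 1.2 TECHNICAL CHALLENGES IN THE LOWER BOUNDS

Giving every client the same hard function cannot prove (i), because the clients could then pool their budgets. We need different functions with one minimizer, each of which stays hard while the others reveal information about that minimizer. We start from the single-function construction of Drori & Taylor (2022). We show that it remains hard when, between two queries, new directions are revealed and the unknown part of the minimizer shrinks by an arbitrary factor. Hence $M$ such constructions can be interleaved in any order. Letting them separate at a chosen time gives (ii).

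This adversary depends on the order of the queries, so it does not handle random schedules. For those we use independently rotated quadratics. We track a linear functional that vanishes on every query point and gradient, and bound the growth of its norm.

### 1.3 TECHNICAL CHALLENGES IN THE ALGORITHM

When $\Delta>0$, the last client in a relay can be an outlier, and the relayed model can end at squared distance of order $M\Delta/\mu$ from the global minimizer. Converting distance to risk by smoothness would lose a further factor $\kappa$. A short second lap, in which each client keeps its own iterate, removes both losses.

## 2 PROBLEM SETTING

### 2.1 REGULARITY AND HETEROGENEITY

**Assumption 1.** Each $F_k:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu>1$.

Let $w_*^k$ minimize $F_k$, let $w_*$ minimize $\sum_kF_k$, and put $\Delta_k=F_k(w_*)-F_k(w_*^k)$. The initial model is $0$. From now on $\Gamma$ and $\Delta$ are known upper bounds. The class $\mathcal P_d(\Gamma,\Delta)$ consists of the instances satisfying Assumption 1 and

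$$\frac1M\sum_k\|w_*^k\|^2\le\Gamma,\qquad\frac1M\sum_k\Delta_k\le\Delta.$$

### 2.2 GRADIENT BUDGETS

**Definition 1.** An algorithm with budgets $T_1,\dots,T_M$ repeatedly chooses a client $k$ and a point $w$, as a function of all earlier answers, and receives $(F_k(w),\nabla F_k(w))$. It queries client $k$ at most $T_k$ times and then outputs $w^1,\dots,w^M$.

Communication is unrestricted, and there is no linear-span assumption. For equal budgets $T$, define

$$\mathfrak M(T)=\sup_d\ \inf_{\text{deterministic algorithms}}\ \sup_{\mathcal P_d(\Gamma,\Delta)}\mathcal E,\qquad T^*(\epsilon)=\min\{T:\mathfrak M(T)\le\epsilon\}.$$

With $q=1/\kappa$, the single-client factor $\rho_T$ is given by

$$A_0=0,\qquad A_j=\frac{\big(\sqrt{1+A_{j-1}}+\sqrt{1+qA_{j-1}}\big)^2}{(1-q)^2},\qquad\rho_j=\frac1{1+qA_j}. \tag{2}$$

## 3 LOWER BOUNDS UNDER GRADIENT BUDGETS

**Theorem 1.** *Let $d\ge2\sum_kT_k+M+1$. For every deterministic algorithm there is an instance in $\mathcal P_d(\Gamma,0)$ on which*

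$$\|w^k-w_*\|^2\ge\Gamma\prod_{i=1}^M\rho_{T_i}\qquad\text{for all }k. \tag{3}$$

*For equal budgets, $\mathfrak M(T)\ge\frac12\mu\Gamma\theta^{MT}$. If $\bar\Delta=\min\{\Delta,\mu\Gamma\}$ is positive, then also*

$$\mathfrak M(T)\ge\tfrac13\,\theta^{T+1}(\mu\Gamma)^{1/M}\bar\Delta^{1-1/M}. \tag{4}$$

**Theorem 2.** *Let $T\ge1$, $\delta>0$ and*

$$\varphi=\min\Big\{\frac{64T^2}{\kappa-1},\ \frac{4T}{\sqrt\kappa-1}\Big\}.$$

*For all sufficiently large $d$ and every randomized algorithm with equal budgets $T$, there is an instance in $\mathcal P_d(\Gamma,0)$ with quadratic risks on which*

$$\mathbb E\,\frac1M\sum_k\|w^k-w_*\|^2\ge(1-\delta)\,\Gamma e^{-M\varphi}.$$

For $M=1$, (3) is the bound of Drori & Taylor (2022). For many clients and $T\ll\sqrt\kappa$, Theorem 2 limits the exponent to order $MT^2/\kappa$, whereas identical clients reach $MT/\sqrt\kappa$. Thus a client's gradients have their full accelerated value only when its budget is at least of order $\sqrt\kappa$.

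## 4 AN OPTIMAL RELAY ALGORITHM

### 4.1 OVERVIEW

We use two known methods, each making $t$ queries. Their guarantees are stated in Appendix B.

- ITEM (Taylor & Drori, 2023) returns a point $z$.
- An accelerated gradient method, AG, returns a pair $(y,z)$.

A *lap of length $t$* from $z^0$ visits the clients in order. Client $k$ starts the chosen method afresh at $z^{k-1}$, runs $t$ steps on $F_k$, and passes on the resulting $z^k$. In an AG lap it also keeps its output $y^k$. Put $t_0=\lceil\sqrt\kappa\rceil$.

### 4.2 THE TWO STAGES

**Algorithm 1 (Relay).**

*Stage one: federated training.* If $\Delta>\mu\Gamma$, skip this stage and set every $y^k=0$.

1. Run an ITEM lap of length $\big\lceil\frac1{\lambda M}\ln\frac{\mu\Gamma}\eta\big\rceil+2t_0$ from $0$.
2. From its endpoint, run an AG lap of length $2t_0$, producing $y^1,\dots,y^M$.

*Stage two: local training.*

3. Client $k$ runs $\big\lceil\frac1\lambda\ln\frac\eta\epsilon\big\rceil+3t_0$ steps of ITEM from $y^k$.
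4. From the result it runs $2t_0$ steps of AG and returns the output $y$ as $w^k$.

The algorithm sends at most $2M-1$ vectors, whatever the budget.

### 4.3 EXCESS RISK BOUNDS

**Theorem 3.** *The following hold on $\mathcal P_d(\Gamma,\Delta)$ for every $d$.*

*(a) If $\Delta=0$, an ITEM lap from $0$ in which client $k$ takes $T_k$ steps gives $\|z^M-w_*\|^2\le\Gamma\prod_k\rho_{T_k}$.*

*(b) For $0<\epsilon\le\mu\Gamma$, Algorithm 1 gives $\mathcal E\le\epsilon$ with at most $\mathcal L/\lambda+20\sqrt\kappa$ queries per client.*

*(c) If $\Delta\le\mu\Gamma$, run two consecutive AG laps of length $t\ge1$ from $0$. The points $y^k$ of the second lap satisfy*

$$\mathcal E\le2\Delta+\frac{12\beta\Gamma}{Mt^2}\Big(1+\frac{t^2}{4\kappa}\Big)^{-M}.$$

**Corollary 1 (Product law).** *For $d\ge2\sum_kT_k+M+1$, the deterministic minimax value of $\frac1M\sum_k\|w^k-w_*\|^2$ on $\mathcal P_d(\Gamma,0)$ is exactly $\Gamma\prod_k\rho_{T_k}$.*

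**Corollary 2 (Optimal budget).** *For all $\kappa>1$, $M\ge1$, $\Delta\ge0$ and $0<\epsilon\le\mu\Gamma$,*

$$\mathcal L/\lambda-2\sqrt\kappa\le T^*(\epsilon)\le\mathcal L/\lambda+20\sqrt\kappa.$$

*If $\kappa\ge2$, $0<\Delta\le\mu\Gamma$ and $T\ge\frac1{\lambda M}\ln\frac{\mu\Gamma}\Delta+20\sqrt\kappa$, then, with universal constants,*

$$\mathfrak M(T)=\Theta\big(\theta^T(\mu\Gamma)^{1/M}\Delta^{1-1/M}\big).$$

Setting $M=1$ gives $\Theta(\mu\Gamma\theta^T)$, the guarantee of PLT. So with large budgets, FL improves on PLT by more than a constant factor exactly when $M\ge2$ and $\Delta=o(\mu\Gamma)$.

**Corollary 3 (Small budgets).** *Let $\kappa\ge2$, $\epsilon\ge4\Delta$ and $\Lambda=\ln(\mu\Gamma/\epsilon)\in[1,M]$. Then $T^*(\epsilon)=\Theta(\lceil\sqrt{\kappa\Lambda/M}\rceil)$. The same order is necessary for randomized algorithms with $\mathbb E\,\mathcal E\le\epsilon$.*

## 5 CONCLUSION

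With exact gradients, federation can divide each client's work by $M$ until the risk reaches the heterogeneity level. The saving is in computation. The relay is sequential, so it is consistent with the lockstep bound on elapsed time. Algorithm 1 needs the bounds $\Gamma$ and $\Delta$. Our exact constants concern deterministic algorithms, and we leave open whether randomization improves them.

## A RELATED WORK

The closest results are the exact single-function bounds of Drori & Taylor (2022) and Taylor & Drori (2023). Condition (7) below restates the condition of Theorem 4 of the former paper in other variables. The two chains in Lemma 4 correspond to its Corollaries 3 and 4. The new ingredients are Lemma 5 and the interleaved adversary built on it. The resisting-oracle method is due to Nemirovski & Yudin (1983).

Passing a model from client to client is an established idea; see Li & Lyu (2023). Our contribution is to prove its optimality among all schedules. Accelerated finite-sum methods already save a factor up to $\sqrt M$ per client, as Table 1 shows. The corresponding lower bounds (Woodworth & Srebro, 2016) concern the global objective without a bound on $\Delta$. They do not apply here, since personalized models need the global objective only to accuracy $O(\Delta)$.

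Several works limit acceleration when losses share a minimizer. Assran & Rabbat (2020) show that Nesterov's method can diverge. Woodworth & Srebro (2021) and Novoselov et al. (2026) prove lower bounds with sample losses that are not individually strongly convex. The case $T_k=1$ of Corollary 1 is similar in spirit to the optimality of gradient descent proved by Guille-Escuret et al. (2022) for another function class.

The proof of Theorem 2 borrows conditional rotation invariance from Simchowitz et al. (2018) and the block Krylov bookkeeping from Chewi et al. (2023). Both treat a single matrix.

## B TECHNICAL LEMMAS

**Lemma 1 (Taylor & Drori, 2023, Theorem 3).** *There is a deterministic method, ITEM, with the following guarantee. For any $\mu$-strongly convex, $\beta$-smooth $F$ with minimizer $x_*$ and any start $z_0$, it returns after $t$ gradient queries a point $z$ with $\|z-x_*\|^2\le\rho_t\|z_0-x_*\|^2$.*

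By (2), $\sqrt{A_j}\ge\sqrt{A_{j-1}}+1$ and $A_j\ge A_{j-1}/\theta$. Hence, for integers $t\ge0$ and $c\ge1$,

$$\rho_{t+ct_0}\le\theta^t/c^2. \tag{5}$$

AG is the similar-triangles method (Gasnikov & Nesterov, 2018). Start with $B_0=0$ and $y_0=z_0$. At step $j$, let $b>0$ solve $\beta b^2=(B_j+b)(1+\mu B_j)$, and set $B_{j+1}=B_j+b$ and

$$x=\frac{B_jy_j+bz_j}{B_{j+1}},\quad z_{j+1}=\frac{(1+\mu B_j)z_j+b(\mu x-\nabla F(x))}{1+\mu B_{j+1}},\quad y_{j+1}=\frac{B_jy_j+bz_{j+1}}{B_{j+1}}.$$

We include its standard analysis because we need an arbitrary comparator.

**Lemma 2.** *We have $B_t\ge t^2/(4\beta)$ and, for every $u$,*

$$2B_t\big(F(y_t)-F(u)\big)+(1+\mu B_t)\|z_t-u\|^2\le\|z_0-u\|^2.$$

*Proof.* Let $h(v)=F(x)+\langle\nabla F(x),v-x\rangle+\frac\mu2\|v-x\|^2$, so $h\le F$. Since $y_{j+1}-x=b(z_{j+1}-z_j)/B_{j+1}$, smoothness and convexity give

$$B_{j+1}F(y_{j+1})\le B_jF(y_j)+bh(z_{j+1})+\tfrac{1+\mu B_j}2\|z_{j+1}-z_j\|^2.$$

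The point $z_{j+1}$ minimizes the $(1+\mu B_{j+1})$-strongly convex function $bh+\frac{1+\mu B_j}2\|\cdot-z_j\|^2$. So the last two terms are at most

$$bF(u)+\tfrac{1+\mu B_j}2\|u-z_j\|^2-\tfrac{1+\mu B_{j+1}}2\|u-z_{j+1}\|^2.$$

Summing over $j$ proves the inequality. Finally, $\sqrt{B_{j+1}}-\sqrt{B_j}\ge b/(2\sqrt{B_{j+1}})\ge1/(2\sqrt\beta)$. □

**Lemma 3.** *An AG lap of length $t\ge1$ from $z^0$ satisfies, with $B=B_t$,*

$$\mathcal E(y^1,\dots,y^M)\le\Delta+\frac{\|z^0-w_*\|^2}{2BM},\qquad\|z^M-w_*\|^2\le\frac{\|z^0-w_*\|^2}{(1+\mu B)^M}+2BM\Delta. \tag{6}$$

*Proof.* Lemma 2 with $u=w_*$ gives

$$2B\big(F_k(y^k)-\min F_k\big)+(1+\mu B)\|z^k-w_*\|^2\le\|z^{k-1}-w_*\|^2+2B\Delta_k.$$

Summing over $k$ gives the first bound. Dropping the first term and iterating gives the second. □

## C PROOF OF THEOREM 1

Rescale the risks so that $\beta-\mu=1$. Then $\beta=1/(1-q)$ and $\mu=q/(1-q)$. By adding dummy queries, we may assume that every budget is spent.

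### C.1 CHAINS

A *chain of length $T$* consists of numbers $1=R_0>R_1>\dots>R_T>0$ and $\gamma_1,\dots,\gamma_T>0$ with the following property. Writing

$$u_j=\sqrt{R_{j-1}-R_j},\qquad D_j=\gamma_ju_j-\mu R_j,\qquad D_{T+1}=0,$$

we have

$$\beta D_{j+1}\le D_j-\gamma_j^2-\mu^2R_j\qquad(j\in[T]). \tag{7}$$

In particular, $D_1\ge\dots\ge D_{T+1}=0$.

**Lemma 4.** *For every $T$ there are (a) a chain with $R_T=\rho_T$, and (b) a chain with $R_j=\theta^j$ and $D_j\le\mu R_{j-1}$ for all $j\in[T]$.*

*Proof.* (a) Work backwards from $R_T=\rho_T$ and $D_{T+1}=0$. Given $R_j$ and $D_{j+1}$, put

$$\xi=\sqrt{1+qA_{j-1}},\qquad\chi=\sqrt{1+A_{j-1}},\qquad C=\beta(D_{j+1}+\mu R_j).$$

Define $\gamma_j=\sqrt{C\xi/\chi}$, $u_j=\gamma_j+C/\gamma_j$ and $R_{j-1}=R_j+u_j^2$. Then $D_j=\gamma_j^2+C-\mu R_j$, so (7) holds with equality. It remains to check that $R_0=1$.

Let $V_j=(1+qA_j)R_j+(1-q)A_jD_{j+1}$. We have

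$$u_j^2=\frac{C(\xi+\chi)^2}{\xi\chi},\qquad D_j=\frac{C(\xi+\chi)}\chi-\mu R_j,\qquad\xi^2-\mu(\chi^2-\xi^2)=1.$$

Therefore

$$V_{j-1}=\xi^2R_{j-1}+(\chi^2-\xi^2)D_j=R_j+C(\xi+\chi)^2=R_j+C(1-q)^2A_j=V_j.$$

Thus $R_0=V_0=V_T=1$.

(b) Put $s=\sqrt q$, $R_j=\theta^j$ and $\gamma_j=su_j/(1+s)$. Then $u_j^2=s(2-s)\theta^{j-1}$, and substitution gives

$$D_j=\frac{s^2\theta^{j-1}}{1+s}\le\mu R_{j-1},\qquad\gamma_j^2+\mu^2R_j=\frac{2s}{1+s}D_j.$$

The right side of (7) is therefore $\frac{1-s}{1+s}D_j=\beta\theta D_j\ge\beta D_{j+1}$. □

### C.2 A CHAIN WITH INTERRUPTIONS

Fix a chain of length $T$ and orthonormal vectors $e_1,\dots,e_{n+1}$. Let $v=\sum_tv_te_t$ with all $v_t\ge0$, and write $r_t=\sum_{i>t}v_ie_i$. Suppose that times $t_1<\dots<t_T\le n$ and scales $s_1\ge\dots\ge s_T>0$ satisfy

$$v_{t_j}=s_ju_j,\qquad\|r_{t_j}\|^2=s_j^2R_j. \tag{8}$$

Put $a_j=s_j\gamma_je_{t_j}-\mu r_{t_j}$ for $j\in[T]$, put $a_{T+1}=0$, and let $\mathcal C=\operatorname{conv}\{a_1,\dots,a_{T+1}\}$. Define

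$$F(w)=\frac\mu2\|w+v\|^2+\max_{a\in\mathcal C}\Big\{\langle a,w+v\rangle-\frac12\|a\|^2\Big\}. \tag{9}$$

The maximum is convex and nonnegative in $w$, and it vanishes at $w=-v$. Its gradient is the projection $\Pi_{\mathcal C}(w+v)$, which is 1-Lipschitz. So $F$ satisfies Assumption 1 and has minimum $0$ at $-v$.

**Lemma 5.** *Let $t=t_j$, and let $w$ be orthogonal to $e_t,\dots,e_{n+1}$. Then $F(w)$ and $\nabla F(w)$ are determined by $w$, the chain, $(e_i,v_i)_{i\le t}$ and $(t_i,s_i)_{i\le j}$.*

*Proof.* Put $x=w+v$, and let $p$ be the projection of $x$ onto $\operatorname{conv}\{a_1,\dots,a_j\}$. We first show that $p=\Pi_{\mathcal C}(x)$.

In $E=\operatorname{span}\{e_t,\dots,e_{n+1}\}$, the component of $x$ is $s_ju_je_t+r_t$. The component of $a_i$ is $-\mu v_te_t-\mu r_t$ for $i<j$. Hence the component of $p$ is $p_te_t-\mu r_t$ for some $p_t\le s_j\gamma_j$.

Fix $l>j$. Then $a_l\perp e_t$, and

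$$a_l-a_j=-s_j\gamma_je_t+\mu r_t+a_l\in E.$$

For $l\le T$, (8) and monotonicity give $\langle r_t,a_l\rangle=s_l^2D_l\le s_j^2D_{j+1}$. The same bound holds for $a_{T+1}=0$. Consequently

$$\begin{aligned}\langle x-p,a_l-a_j\rangle&=-s_j\gamma_j(s_ju_j-p_t)+\beta\big(\mu\|r_t\|^2+\langle r_t,a_l\rangle\big)\\&\le s_j^2\big(-D_j+\gamma_j^2+\mu^2R_j+\beta D_{j+1}\big)\le0,\end{aligned}$$

where the last step is (7). By the definition of $p$, we have $\langle x-p,a_i-p\rangle\le0$ for $i\le j$. The display extends this to $i>j$, so $p=\Pi_{\mathcal C}(x)$.

Now let $x'=x-r_t$ and $a_i'=a_i+\mu r_t$ for $i\le j$. These vectors are orthogonal to $r_t$ and are determined by the listed data. Let $p'$ be the projection of $x'$ onto $\operatorname{conv}\{a_1',\dots,a_j'\}$. Then $p=p'-\mu r_t$, and

$$\nabla F(w)=\mu x'+p',\qquad F(w)=\frac\mu2\|x'\|^2+\langle p',x'\rangle-\frac12\|p'\|^2-\frac{\mu\beta}2s_j^2R_j. \tag{10}$$

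This proves the lemma. □

### C.3 THE ADVERSARY

Let $n=\sum_kT_k$. Assign a chain of length $T_k$ to client $k$, and fix a *separation time* $n_0\le n$. The adversary keeps a number $P_t^k$ for each client, starting from $P_0^k=\Gamma$.

Suppose that the $t$-th query, at the point $w_t$, is the $j$-th query to client $k$. The adversary proceeds as follows.

1. It chooses a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and $w_1,\dots,w_t$.
2. It takes the ratio $R_j/R_{j-1}$ from client $k$'s chain. If $t\le n_0$, it multiplies every client's number by this ratio. Otherwise it multiplies only client $k$'s number.
3. It sets $v_t^i=(P_{t-1}^i-P_t^i)^{1/2}$ for every client $i$. For client $k$ it records $t_j=t$ and $s_j^2=P_t^k/R_j=P_{t-1}^k/R_{j-1}$.
4. It answers by (10), using client $k$'s data.

At the end, it chooses a unit vector $e_{n+1}$ orthogonal to all earlier $e_t$, all queries and all outputs. This is possible because $d\ge2n+M+1$. It sets $v_{n+1}^k=(P_n^k)^{1/2}$ and defines $F_k$ by (9) with $v=v^k$.

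For client $k$ we have $\|r_t\|^2=P_t^k$, so (8) holds. Its scales are nonincreasing because

$$s_{j+1}^2=P^k_{t_{j+1}-1}/R_j\le P^k_{t_j}/R_j=s_j^2.$$

Each $w_t$ is orthogonal to $e_t,\dots,e_{n+1}$. By Lemma 5, all answers are therefore correct for $F_1,\dots,F_M$. Moreover, $w_*^k=-v^k$ has squared norm $\Gamma$, and $w^k\perp e_{n+1}$ gives

$$\|w^k-w_*^k\|^2\ge P_n^k. \tag{11}$$

### C.4 COMPLETING THE PROOF

Take $n_0=n$, so that all minimizers coincide. The chains of Lemma 4(a) give $P_n^k=\Gamma\prod_i\rho_{T_i}$, which proves (3). With equal budgets, the chains of Lemma 4(b) give $P_n^k=\Gamma\theta^{MT}$. Strong convexity then gives $\mathcal E\ge\frac12\mu\Gamma\theta^{MT}$.

For (4), use the chains of Lemma 4(b). Let $N$ be the least nonnegative integer with $\frac32\mu\Gamma\theta^N\le\bar\Delta$, and take $n_0=\min\{N,MT\}$. Since $N\ge1$, we have $\theta^N>2\theta\bar\Delta/(3\mu\Gamma)$.

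We check the heterogeneity level. It is zero if $n_0=MT$. Otherwise $n_0=N$, and the point $\bar w=-\sum_{t\le N}v_t^ke_t$ does not depend on $k$. For client $k$, the vector $x=\bar w+v^k=r_N$ has squared norm $\Gamma\theta^N$.

- If $t_j\le N$, then $\langle a_j,x\rangle=-\mu\|x\|^2<0$.
- If $t_j>N$, then $\langle a_j,x\rangle=s_j^2D_j\le\mu P^k_{t_j-1}\le\mu\Gamma\theta^N$.

So $F_k(\bar w)\le\frac32\mu\Gamma\theta^N\le\Delta$, and the instance lies in $\mathcal P_d(\Gamma,\Delta)$.

Let client $k$ receive $\tau_k$ queries after time $n_0$, so that $\sum_k\tau_k=MT-n_0$. By (11) and the AM–GM inequality,

$$\mathcal E\ge\frac{\mu\Gamma}{2M}\sum_k\theta^{n_0+\tau_k}\ge\frac{\mu\Gamma}2\theta^{T+(1-1/M)n_0}\ge\frac{\mu\Gamma}2\theta^T\Big(\frac{2\theta\bar\Delta}{3\mu\Gamma}\Big)^{1-1/M}.$$

This implies (4). □

## D PROOF OF THEOREM 2

### D.1 THE SPECTRUM

**Lemma 6.** *There are a probability measure $\nu$ on $T+1$ points of $[\mu,\beta]$ and a number $\psi>0$ with $T\ln(1+\psi)\le\varphi$, such that the orthonormal polynomials $\pi_0=1,\pi_1,\dots,\pi_T$ of $\nu$ satisfy*

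$$\pi_j(0)^2\le\psi\sum_{i<j}\pi_i(0)^2\qquad(j\in[T]). \tag{12}$$

*Proof.* For $\alpha\in(0,1]$, define a symmetric tridiagonal matrix $J$ by

$$x^\top Jx=\mu\|x\|^2+\frac{\beta-\mu}4\Big[(\alpha x_0-x_1)^2+\sum_{j=1}^{T-1}(x_j-x_{j+1})^2\Big].$$

Its off-diagonal entries next to the diagonal are nonzero, and $\mu I\preceq J\preceq\beta I$. Let $\nu$ be its spectral measure at coordinate $0$. The rows of $J$ give the three-term recurrence of the $\pi_j$. Put $\omega=4/(\kappa-1)$, $p_0=\alpha$, and $p_j=\pi_j(0)$ for $j\ge1$. The recurrence at $0$ reads

$$p_1=\alpha+\omega/\alpha,\qquad p_{j+1}=(2+\omega)p_j-p_{j-1}.$$

First take $\zeta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and $\alpha^2=1-1/\zeta$. Then $p_j=\alpha\zeta^j$, and

$$(\zeta^2-1)\Big(1+\sum_{1\le i<j}p_i^2\Big)=p_j^2+\zeta-1.$$

So (12) holds with $\psi=\zeta^2-1$, and $T\ln(1+\psi)\le4T/(\sqrt\kappa-1)$.

If $\omega T^2\le1$, we may instead take $\alpha^2=\omega T$. The $p_j$ increase. Summing the recurrence twice gives

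$$p_T\le\alpha+T\omega/\alpha+\tfrac12\omega T^2p_T,$$

so $p_T\le4\alpha$. Thus (12) holds with $\psi=16\omega T$, and $T\psi=64T^2/(\kappa-1)$. We use the better of the two choices.

If $\omega T^2>1$, then $\sqrt\kappa+1\le4T$. In that case $\varphi=4T/(\sqrt\kappa-1)$, and the first choice suffices. □

### D.2 THE RANDOM INSTANCE

By scaling, take $\Gamma=1$. Let $\Sigma_d$ be diagonal, with entries in the support of $\nu$ whose empirical distribution tends to $\nu$. Independently draw a uniform unit vector $w_*$ and Haar orthogonal matrices $U_1,\dots,U_M$. Put

$$H_k=U_k\Sigma_dU_k^\top,\qquad F_k(w)=\tfrac12\langle w-w_*,H_k(w-w_*)\rangle.$$

By conditioning on the seed and averaging over the instance, it suffices to treat an arbitrary sequence of deterministic algorithms indexed by $d$. Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$.

Fix a client and write $H$ for its Hessian. Let $\mathcal K_0=\{0\}$. At its $i$-th query point $w$, let $b_i$ be the normalized component of $w-w_*$ orthogonal to $\mathcal K_{i-1}$. If this component vanishes, set $b_i=0$ and omit it from all lists. Define

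$$\mathcal K_i^-=\operatorname{span}\{\pi_j(H)b_h:h+j\le i\},\qquad\mathcal K_i=\operatorname{span}\{\pi_j(H)b_h:h\le i,\ h+j\le i+1\},$$

where $h\ge1$ and $j\ge0$. Then $w-w_*\in\mathcal K_i^-=\mathcal K_{i-1}+\mathbb Rb_i$ and $H\mathcal K_i^-\subseteq\mathcal K_i$. The vectors added in passing from $\mathcal K_i^-$ to $\mathcal K_i$ are $g_h=\pi_{i+1-h}(H)b_h$ for $h\le i$.

Let $\mathcal S$ be the span of the query points and gradients so far. Let $\mathcal V\supseteq\mathcal S$ be the span of $w_*$, the query points so far, and the current spaces $\mathcal K$ of all clients. Their dimensions are bounded independently of $d$.

**Lemma 7.** *(a) If the algorithm chooses a query or output $w\notin\mathcal S$, its normalized component $v$ orthogonal to $\mathcal S$ satisfies $\|\Pi_{\mathcal V}v\|=o(1)$.*

*(b) The listed spanning vectors of $\mathcal K_i$ have Gram matrix $I+o(1)$. Moreover, $\|\Pi_{\mathcal V}g_h\|=o(1)$, where $\mathcal V$ is taken after adding the query point and before adding the $g_h$.*

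*Proof.* We use the following fact. Suppose the law of $X$ is invariant under a compact group and $\phi$ is equivariant. Then the law of $X$ given $\phi(X)$ is invariant under the stabilizer of $\phi(X)$. To see this, represent $X$ as $OX'$ with $O$ Haar and independent of $X'$, and condition on $X'$ and $O\phi(X')$. We apply the fact once per revealed vector, each time to the subgroup that also fixes the vector being queried.

(a) Given the transcript, the instance is invariant in law under the maps $(w_*,H_k)\mapsto(Ow_*,OH_kO^\top)$ with $O$ fixing $\mathcal S$ pointwise. Such a map preserves the transcript, hence $v$, and sends $\mathcal V$ to $O\mathcal V$. Averaging over $O$ gives $\mathbb E\|\Pi_{\mathcal V}v\|^2=O(1/d)$.

(b) Condition on $w_*$, the other clients' Hessians and the spanning vectors of $\mathcal K_{i-1}$. This determines the run up to the $i$-th query point, and so determines $b_i$ and $\mathcal V$. The conditional law of $H$ is invariant under conjugation by orthogonal maps fixing $\mathcal K_{i-1}$ pointwise.

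Let $b\perp\mathcal K_{i-1}$ and $c\perp b$ be unit vectors determined by the conditioning. For every fixed polynomial $p$,

$$\langle b,p(H)b\rangle=\int p\,d\nu+o(1),\qquad\langle b,p(H)c\rangle=o(1). \tag{13}$$

Indeed, invariance lets us replace $b$ by an independent uniform unit vector in $\mathcal K_{i-1}^\perp$ for the first expression, and in $(\mathcal K_{i-1}+\mathbb Rc)^\perp$ for the second. Both subspaces have bounded codimension. Given $H$, the means tend to $\int p\,d\nu$ and $0$, and the variances are $O(1/d)$.

Apply (13) at each query, with $b=b_i$, with $c$ an earlier $b_h$, and with $p=\pi_j\pi_{j'}$. This gives the Gram matrix claim. In particular, $g_h$ is asymptotically orthogonal to $\mathcal K_i^-$. Finally, apply (13) with $c=b_h$ and with $b$ ranging over an orthonormal basis of $\mathcal V\cap(\mathcal K_i^-)^\perp$. □

### D.3 A FUNCTIONAL THAT VANISHES ON THE OBSERVATIONS

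Outside an event of vanishing probability, we maintain a linear functional $\ell$ on $\mathcal V$ such that:

- $\ell(w_*)=1$;
- $\ell$ vanishes at every query point;
- $\ell(\pi_j(H)b_h)=\pi_j(0)\ell(b_h)$ for every current spanning vector of every client.

By linearity, the third property gives $\ell(p(H)b_h)=p(0)\ell(b_h)$ whenever $\deg p\le i+1-h$. So $\ell$ vanishes on $H\mathcal K_i^-$, which contains the gradient. Hence $\ell$ vanishes on $\mathcal S$. Initially $\mathcal V=\mathbb Rw_*$ and $\|\ell\|=1$.

At a new query point $w\notin\mathcal S$, extend $\ell$ by $\ell(v)=0$, with $v$ as in Lemma 7(a). Then $\ell(w)=0$, and $\|\ell\|$ grows by a factor $1+o(1)$.

Next extend $\ell$ by $\ell(g_h)=\pi_{i+1-h}(0)\ell(b_h)$. By Lemma 7(b), an orthonormal basis of $\mathcal V$ together with the $g_h$ has Gram matrix $I+o(1)$. So the extension exists and has squared norm $(1+o(1))\big(\|\ell\|^2+\sum_h\ell(g_h)^2\big)$. By (12),

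$$\sum_h\ell(g_h)^2\le\psi\sum_{h+j\le i}\pi_j(0)^2\ell(b_h)^2=\psi\sum_{h+j\le i}\ell\big(\pi_j(H)b_h\big)^2\le(\psi+o(1))\|\ell\|^2.$$

The last step holds because the vectors in the sum lie in $\mathcal V$ and are asymptotically orthonormal.

After at most $MT$ queries, therefore,

$$\|\ell\|^2\le(1+\psi)^{MT}+o(1)\le e^{M\varphi}+o(1).$$

For an output $w^k$, use Lemma 7(a) once more to arrange $\ell(w^k)=0$. Then $1=\ell(w_*-w^k)\le\|\ell\|\,\|w_*-w^k\|$. Thus $\|w^k-w_*\|^2\ge e^{-M\varphi}-o(1)$ with probability tending to one. The error is nonnegative, so the bound on its expectation follows. □

## E PROOF OF THEOREM 3

Part (a) follows by applying Lemma 1 at each client.

For the other parts, put $\delta_k=\|w_*^k-w_*\|$. Strong convexity gives $\sum_k\delta_k^2\le2M\Delta/\mu$. If $\Delta\le\mu\Gamma$, it follows that

$$\|w_*\|^2\le\big(\sqrt\Gamma+\sqrt{2\Delta/\mu}\big)^2\le6\Gamma. \tag{14}$$

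(b) Suppose first that $\Delta\le\mu\Gamma$, so that $\Delta\le\eta$. By (5), the contraction factor $\rho$ in step 1 is at most $\frac14(\eta/(\mu\Gamma))^{1/M}$. Lemma 1 gives

$$\|z^k-w_*\|\le\sqrt\rho\,\|z^{k-1}-w_*\|+\tfrac32\delta_k.$$

Iterating, and then using (14) and Cauchy–Schwarz,

$$\|z^M-w_*\|\le\rho^{M/2}\|w_*\|+\frac32\sum_k2^{k-M}\delta_k\le\sqrt{\frac{3\eta}{2\mu}}+\sqrt{\frac{6M\eta}\mu}.$$

Hence $\|z^M-w_*\|^2\le14M\eta/\mu$. Since $B_{2t_0}\ge1/\mu$, (6) shows that step 2 gives $\mathcal E(y^1,\dots,y^M)\le8\eta$. Therefore

$$\frac1M\sum_k\|y^k-w_*^k\|^2\le\frac{16\eta}\mu.$$

This also holds when $\Delta>\mu\Gamma$, because then $y^k=0$ and $\eta=\mu\Gamma$.

By (5), step 3 multiplies this average by at most $\epsilon/(9\eta)$. Lemma 2 with $u=w_*^k$ then gives $\mathcal E\le\frac\mu2\cdot\frac{16\epsilon}{9\mu}\le\epsilon$. The number of queries per client is at most $\mathcal L/\lambda+2+9t_0\le\mathcal L/\lambda+20\sqrt\kappa$.

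(c) Apply the second bound of (6) to the first lap, and the first bound to the second lap. This gives

$$\mathcal E\le2\Delta+\frac{\|w_*\|^2}{2B_tM(1+\mu B_t)^M}.$$

Now use (14) and $B_t\ge t^2/(4\beta)$. □

## F PROOFS OF THE COROLLARIES

**Corollary 1.** Combine (3) with Theorem 3(a), letting every client output $z^M$. □

**Corollary 2.** The upper bound on $T^*$ is Theorem 3(b). For the lower bound, suppose that $\mathfrak M(T)\le\epsilon$. If $\eta=\epsilon$, the bound $\mathfrak M(T)\ge\frac12\mu\Gamma\theta^{MT}$ gives $\lambda T\ge\mathcal L-\ln2$. Otherwise $\eta=\bar\Delta$, and (4) gives $\lambda(T+1)\ge\mathcal L-\ln3$. Since $\lambda\ge2/\sqrt\kappa$, both cases give $T\ge\mathcal L/\lambda-2\sqrt\kappa$.

For the risk statement, note that $\kappa\ge2$ implies $\lambda\sqrt\kappa\le4$. The lower bound then follows from (4). For the upper bound, take

$$\epsilon=\theta^{T-20\sqrt\kappa}(\mu\Gamma)^{1/M}\Delta^{1-1/M}.$$

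The assumption on $T$ gives $\epsilon\le\Delta$, so $\eta=\Delta$ and $\mathcal L/\lambda=T-20\sqrt\kappa$. Theorem 3(b) gives $\mathfrak M(T)\le\epsilon$, and $\theta^{-20\sqrt\kappa}\le e^{80}$. □

**Corollary 3.** Take $t=\lceil\sqrt{24\kappa\Lambda/M}\rceil$ in Theorem 3(c). Since $\ln(1+6x)\ge x$ on $[0,1]$, the budget $2t$ gives

$$\mathcal E\le2\Delta+\tfrac12\mu\Gamma e^{-\Lambda}\le\epsilon.$$

Conversely, suppose that a possibly randomized algorithm guarantees $\mathbb E\,\mathcal E\le\epsilon$ in every dimension. Without queries the worst-case risk is at least $\mu\Gamma/2>\epsilon$, so $T\ge1$. Theorem 2 and strong convexity give $\frac12\mu\Gamma e^{-M\varphi}\le\epsilon$. Hence

$$T^2\ge\frac{(\kappa-1)(\Lambda-\ln2)}{64M}=\Omega\Big(\frac{\kappa\Lambda}M\Big).\qquad\square$$
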